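\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pn}{{\mathbb{P}_n}}
\newcommand{\Ph}{{\hat{\mathbb{P}}_n}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Optimal Rate of the Bootstrap for Support Vector Machines and Related Kernel Based Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
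It is shown that Efron's bootstrap estimates the finite sample distribution of a support vector machine with a smooth convex loss function up to an error of order $(n^{-1}\sum_{m<n}\delta_m^2)^{1/2}$, uniformly over all distributions of the data. Here $\delta_m$ are the Kolmogorov widths of the set of feature vectors. For the kernels in the consistency theorem of Christmann and Hable this is the parametric rate $n^{-1/2}$. For the standard smooth losses, no method has a better rate if the widths decay regularly, and for no bounded kernel can any method gain more than a factor of order $\sqrt{\log\log n}$.
\end{abstract}

\section{Introduction}

Support vector machines (SVMs), by which we mean minimizers of a regularized convex risk over a reproducing kernel Hilbert space (RKHS), are standard tools for classification and regression, see \cite{SC}. Statistical decisions based on an SVM require its finite sample distribution. This is a probability measure on a space that is usually infinite dimensional, and it depends on the unknown distribution $P$ of the data.

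Hable \cite{Hable} proved that SVMs with a smooth loss function are asymptotically normal. Christmann and Hable \cite{CH} proved that Efron's bootstrap \cite{Efron} is consistent in outer probability, with the error measured in the bounded Lipschitz metric. Both results assume a compact input space in $\R^d$ and a kernel with more than $d/2$ derivatives. They concern one fixed $P$ and give no rate. For the least squares loss, Singh and Vijaykumar \cite{SV} obtained nonasymptotic Gaussian and multiplier bootstrap couplings in the RKHS. Their bounds depend on the eigenvalues of the covariance operator under $P$, and they also treat vanishing regularization, which is not our subject.

The goal of this paper is to determine how accurate the bootstrap for SVMs is. Let $\delta_m$ be the smallest error with which all feature vectors can be approximated from one $m$-dimensional subspace, and let
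\[
r_n=\Bigl(\frac1n\sum_{m=0}^{n-1}\delta_m^2\Bigr)^{1/2}.
\]
For loss functions such as the logistic ones, we show that the error of the bootstrap is $O(r_n)$ for every bounded kernel, uniformly in $P$, and even in the quadratic Wasserstein metric. For the kernels of \cite{CH} this is $O(n^{-1/2})$. We also prove a lower bound in the bounded Lipschitz metric for all estimators of the finite sample distribution. It matches $r_n$ for regularly decaying widths, and it matches up to $\sqrt{\log\log n}$ in general. Together the two bounds characterize the kernels for which the bootstrap is uniformly consistent, and those for which it has the parametric rate. In addition, the conclusion of \cite{CH} is shown to hold almost surely and without any smoothness of the kernel.

Our upper bound is related to Wasserstein bounds in the central limit theorem. For bounded summands in $\R^m$ the rate $\sqrt{m/n}$ was obtained up to logarithms by Zhai \cite{Zhai} and by Eldan, Mikulincer and Zhai \cite{EMZ}, on whose work \cite{SV} builds. The logarithm was removed by Bonis \cite{Bonis} for isotropic summands and by Fang et al.\ \cite{Fang} for general covariances. The latter paper also contains dimension-free estimates, and coordinatewise bounds are studied in \cite{Ruan}. Applying the rate $\sqrt{m/n}$ to one projection of the RKHS gives $\min_m(\sqrt{m/n}+\delta_m)$, which is never $O(n^{-1/2})$ in infinite dimensions. We therefore construct a coupling that works on all scales of the widths at once. Kolmogorov widths were used for distribution-free risk bounds in kernel learning by \cite{Takhanov}.

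Section 2 fixes the notation for SVMs and the bootstrap. Section 3 states the results, and Section 4 contains the proofs.

\section{Support Vector Machines}

Let $\cX$ and $\cY$ be measurable spaces, and write $z=(x,y)$ for the points of $\cZ=\cX\times\cY$. Let $k$ be a kernel on $\cX$ with RKHS $H$ and feature map $\Phi(x)=k(\cdot,x)$. Let $L:\cZ\times\R\to[0,\infty)$ be a loss function, with derivatives $L'$ and $L''$ in the last argument. For $\lambda>0$ and a distribution $P$ on $\cZ$, the SVM is
\begin{equation}\label{svm}
f_P:=f_{L,P,\lambda}:=\arg\min_{f\in H}\ \int \bigl(L(z,f(x))-L(z,0)\bigr)\,dP(z)+\lambda\|f\|^2 .
\end{equation}
Subtracting $L(z,0)$ avoids a moment condition and does not change the minimizer when the usual risk is finite. Under Assumption \ref{A1} below, and if $L'(\cdot,0)\in L_1(P)$, the objective is finite, differentiable and strongly convex. Hence $f_P$ exists and is unique.

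We write $Pg=\int g\,dP$, and $v\otimes v$ for the operator $u\mapsto\ip{u}{v}v$. Put
\[
\psi_P(z)=L'(z,f_P(x))\,\Phi(x),\qquad
\kappa_P(z)=L''(z,f_P(x))\,\Phi(x)\otimes\Phi(x),\qquad
K_P=2\lambda\Id+P\kappa_P .
\]
If $L'(\cdot,0)\in L_2(P)$, let $\Sigma_P$ be the covariance operator of $\psi_P$ under $P$, and let
\[
\gamma_P=\cN(0,K_P^{-1}\Sigma_PK_P^{-1}).
\]
This is the Gaussian limit distribution that appears in \cite{Hable,CH}.

Let $\Pn$ be the empirical measure of independent observations $Z_1,\dots,Z_n$ from $P$, and let $\Ph$ be the empirical measure of $n$ draws with replacement from these observations. The finite sample distribution of the SVM and its bootstrap estimate are
\[
\mu_{n,P}=\mathcal L\bigl(\sqrt n(f_\Pn-f_P)\bigr),\qquad
\hat\mu_n=\mathcal L\bigl(\sqrt n(f_\Ph-f_\Pn)\,\big|\,Z_1,\dots,Z_n\bigr).
\]
For separable $H$ the empirical SVM is measurable, because by strong convexity it is a limit of approximate minimizers chosen from a countable dense set. Outer probabilities are therefore not needed.

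Let $\BL_1$ be the set of $1$-Lipschitz functions $h:H\to[-1,1]$. We use the metrics
\[
d_\BL(\mu,\nu)=\sup_{h\in\BL_1}|\mu h-\nu h|,\qquad
W_2(\mu,\nu)=\inf_{U\sim\mu,\,V\sim\nu}\bigl(\E\|U-V\|^2\bigr)^{1/2},
\]
which satisfy $d_\BL\le W_2$. Random vectors as arguments of $W_2$ stand for their distributions.

\section{Rates of Convergence for Bootstrap SVMs}

In this section the distance between $\hat\mu_n$ and $\mu_{n,P}$ is described in terms of the kernel. For a bounded set $T\subset H$ define
\[
\delta_m(T)=\inf_{\dim V\le m}\ \sup_{v\in T}\dist(v,V),\qquad
r_n(T)=\Bigl(\frac1n\sum_{m=0}^{n-1}\delta_m(T)^2\Bigr)^{1/2},
\]
where $V$ ranges over the linear subspaces of $H$. The numbers $\delta_m(T)$ are the Kolmogorov widths of $T$. We omit $T$ when $T=\Phi(\cX)$.

\begin{assumption}\label{A1}
The kernel $k\ne0$ is measurable, $k(x,x)\le1$ for all $x\in\cX$, and $H$ is separable. The loss function $L$ is measurable, and it is convex and twice continuously differentiable in its last argument. For every $a>0$, $L''$ is bounded on $\cZ\times[-a,a]$.
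\end{assumption}

\begin{assumption}\label{A2}
The number $b_0=\sup_z|L'(z,0)|$ is finite. With $a=b_0/(2\lambda)$, there are $b_1,b_2\in(0,\infty)$ and a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0+)=\omega(0)=0$ such that, for all $z\in\cZ$ and $s,t\in[-a,a]$,
\[
|L'(z,t)|\le b_1,\qquad L''(z,t)\le b_2,\qquad |L''(z,s)-L''(z,t)|\le\omega(|s-t|).
\]
\end{assumption}

For a bounded kernel, $k(x,x)\le1$ is a normalization, since dividing $k$ and $\lambda$ by the same constant does not change the SVM. Thus Assumption \ref{A1} and the condition $L'(\cdot,0)\in L_2(P)$ follow from the assumptions of \cite{CH}.

Assumption \ref{A2} does not involve $P$. By compactness it also follows from the assumptions of \cite{CH} whenever $\cY$ is bounded, in particular in classification. It holds with a linear modulus $\omega(s)=b_3s$ for the logistic loss for classification, for the logistic loss for regression with $\cY=\R$, and for the least squares loss with bounded $\cY$. The same is true for the mollified hinge, pinball and $\epsilon$-insensitive losses obtained from \cite[Remark 3.5]{Hable}. The unsmoothed versions of these three losses are not covered.

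We can now state the main result.

\begin{theorem}\label{upper}
Let Assumption \ref{A1} be satisfied and let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $L'(\cdot,0)\in L_2(P)$, then $d_\BL(\mu_{n,P},\gamma_P)\to0$, and $d_\BL(\hat\mu_n,\gamma_P)\to0$ almost surely.
\item[(ii)] If Assumption \ref{A2} is satisfied, then for every $n\ge1$ and every distribution $P$ on $\cZ$,
\begin{equation}\label{main}
W_2(\mu_{n,P},\gamma_P)+\bigl(\E\, W_2^2(\hat\mu_n,\gamma_P)\bigr)^{1/2}
\le \frac{Cb_1}{\lambda}\,r_n+\frac{Cb_1}{\lambda^2}\Bigl(\frac{b_2}{\sqrt n}+\omega\Bigl(\frac{b_1}{\lambda\sqrt n}\Bigr)\Bigr),
\end{equation}
where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Part (i) contains the theorem of \cite{CH} and is proved by classical arguments. The substance is in part (ii). The uniformity in $P$ does not conflict with the no-free-lunch theorem, because the SVM is centered at $f_P$ and not at a Bayes decision function. Point evaluations are $1$-Lipschitz on $H$, so \eqref{main} also bounds the error of the bootstrap estimate of the standard deviation of $\sqrt n f_\Pn(x)$, simultaneously for all $x$.

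To discuss optimality, define the maximal error of the bootstrap and the minimax error by
\[
\mathcal B_n=\sup_P\bigl(\E\,W_2^2(\hat\mu_n,\mu_{n,P})\bigr)^{1/2},\qquad
\mathcal R_n=\inf_{\tilde\mu_n}\sup_P\E\, d_\BL(\tilde\mu_n,\mu_{n,P}).
\]
The infimum is over all measurable maps $\tilde\mu_n$ from $\cZ^n$ to the probability measures on $H$. Clearly $\mathcal R_n\le\mathcal B_n$. For linear $\omega$, \eqref{main} gives $\mathcal B_n=O(r_n)$, because $r_n\ge\delta_0/\sqrt n$ and $\delta_0>0$.

\begin{theorem}\label{lower}
Let Assumptions \ref{A1} and \ref{A2} be satisfied with $\omega(s)=b_3s$. Assume that there are $y_+,y_-\in\cY$ and a function $\varphi$ with $\varphi'(0)\neq0$ such that $L(x,y_\pm,t)=\varphi(\pm t)$ for all $x$ and $t$. Then there is a constant $c=c(k,L,\lambda)>0$ such that, for all sufficiently large $n$,
\[
\mathcal R_n\ \ge\ c\,\max\Bigl\{\frac{r_n}{\sqrt{\log\log n}},\ \ \Bigl(\frac1n\sum_{0\le m<\sqrt n}\delta_m^2\Bigr)^{1/2},\ \ \delta_n\Bigr\}.
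\]
\end{theorem}

The additional condition holds with $y_\pm=\pm1$ for both logistic losses and for the least squares loss.

\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{lower} be satisfied.
\begin{enumerate}
\item[(i)] $\mathcal B_n\to0$ if and only if $\mathcal R_n\to0$, and this holds if and only if $\Phi(\cX)$ is totally bounded.
\item[(ii)] $\mathcal B_n=O(n^{-1/2})$ if and only if $\mathcal R_n=O(n^{-1/2})$, and this holds if and only if $\sum_m\delta_m^2<\infty$.
\item[(iii)] If $\sum_m\delta_m^2<\infty$, or if $\delta_m\asymp m^{-\alpha}(\log m)^\beta$ for some $\alpha\ge0$ and $\beta\in\R$, then $\mathcal B_n\asymp\mathcal R_n\asymp r_n$.
\item[(iv)] As in \cite{CH}, let $\cX\subset\R^d$ be compact, and let $k$ be the restriction of a kernel on $\R^d$ that is $s$ times continuously differentiable in the sense of \cite[Def.~4.35]{SC}, where $s>d/2$. Then $\mathcal B_n\asymp\mathcal R_n\asymp n^{-1/2}$.
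\item[(v)] Let $\cX=[0,1]^d$, and let $H$ be the $L_2$-Sobolev space of order $s>d/2$, with an equivalent norm. Then
\[
\mathcal B_n\asymp\mathcal R_n\asymp
\begin{cases}
n^{-1/2}, & s>d,\\
(\log n/n)^{1/2}, & s=d,\\
n^{-(s/d-1/2)}, & s<d.
\end{cases}
\]
\end{enumerate}
\end{corollary}

For example, the Gaussian RBF kernel has the rate $n^{-1/2}$ on a compact set. On all of $\R^d$ its bootstrap is consistent for each $P$, but no method is uniformly consistent. The Laplace kernel on $[0,1]^d$ corresponds to $s=(d+1)/2$. Its rate is $(\log n/n)^{1/2}$ for $d=1$ and $n^{-1/(2d)}$ for $d\ge2$. For irregular sequences of widths, we leave open whether the factor $\sqrt{\log\log n}$ in Theorem \ref{lower} is needed.

\section{Proofs}

\subsection{Tools for the proof of Theorem \ref{upper}}

In Sections 4.1 and 4.2, $C$ denotes universal constants. The variables $\ve_i$ are uniform random signs, the $g_i$ are standard normal, and all of them are independent. The set $T\subset H$ is bounded, and $D_n^2=\sum_{m<n}\delta_m(T)^2$. Note that $D_{2n}^2\le2D_n^2$, and that the widths do not change if $T$ is replaced by its closed absolutely convex hull.

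Let $\nu$ be a measure on $T$ with total mass $W$, and let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\int v\otimes v\,d\nu(v)$, padded with zeros. Since $\sum_{p>m}\sigma_p$ is the minimum of $\int\dist(v,V)^2d\nu(v)$ over $\dim V\le m$, we have
\begin{equation}\label{eig}
\sum_{p>m}\sigma_p\le W\delta_m(T)^2\qquad\text{and hence}\qquad \sigma_p\le\frac{2W}{p}\,\delta_{\lfloor p/2\rfloor}(T)^2 .
\end{equation}

We use three standard facts about $W_2$, see \cite{Villani}. Couplings with a common marginal can be glued. Adding the same independent vector to both arguments does not increase $W_2$. Finally, $W_2^2$ is jointly convex under mixtures. We also need the superposition principle.

\begin{theorem}[{\cite[Thm.~8.2.1]{AGS}}]\label{super}
Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R^N$. Let $w_t(y)$ be a Borel vector field with $\int_0^1\!\int\|w_t\|^2d\nu_t\,dt<\infty$ such that $\frac{d}{dt}\int\chi\,d\nu_t=\int\ip{\nabla\chi}{w_t}\,d\nu_t$ for all $\chi\in C_c^\infty(\R^N)$. Then there is a random absolutely continuous path $(V_t)$ with $V_t\sim\nu_t$ and $V_1-V_0=\int_0^1w_t(V_t)\,dt$.
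\end{theorem}

The first lemma exchanges signs and normal variables in the presence of Gaussian noise. Transporting along an interpolation and estimating the velocity by a Hermite expansion follows \cite{Bonis}. Here the velocity is chosen so that its component in one block is controlled by that block and the preceding ones.

\begin{lemma}\label{flow}
Let $\R^N=E_0\oplus\dots\oplus E_{J-1}$ be an orthogonal decomposition, and let $\Pi_j$ be the projection onto $E_0\oplus\dots\oplus E_j$. Let finitely many $a_i\in\R^N$ satisfy $\sum_ia_i\otimes a_i\le\Id$ and $\|\Pi_ja_i\|\le\rho_j$ for all $i,j$. Let $G\sim\cN(0,\Id)$ be independent of $(\ve_i,g_i)$. Then there is a coupling $(V_0,V_1)$ of $G+\sum_ig_ia_i$ and $G+\sum_i\ve_ia_i$ such that
\[
\E\ip{u}{V_1-V_0}^2\le C\rho_j^4\|u\|^2\qquad\text{for all } j \text{ and all } u\in E_j .
\]
\end{lemma}

\begin{proof}
Let $\nu_t$ be the distribution of $Y_t=G+\sum_i(t\ve_i+\sqrt{1-t^2}\,g_i)a_i$, and let $\partial_a$ denote the derivative along $a$. For $\chi\in C_c^\infty$, Gaussian integration by parts gives
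\begin{align*}
\frac{d}{dt}\E\chi(Y_t)&=\sum_i\E\bigl[\ve_i\partial_{a_i}\chi(Y_t)-t\,\partial_{a_i}^2\chi(Y_t)\bigr]\\
&=-\frac14\int_{-t}^t(t^2-s^2)\sum_i\E\,\partial_{a_i}^4\chi\bigl(Y_t+(s-t\ve_i)a_i\bigr)\,ds .
\end{align*}
The second equality is the trapezoidal rule $\int_{-t}^tF-t(F(t)+F(-t))=-\frac12\int_{-t}^t(t^2-s^2)F''(s)\,ds$, applied to $F(s)=\E\,\partial^2_{a_i}\chi(Y_t+(s-t\ve_i)a_i)$.

Put $\Pi_{-1}=0$, $a_{ij}=(\Pi_j-\Pi_{j-1})a_i$ and $\mathcal D_{ij}=\sum_{l=0}^3\partial_{\Pi_ja_i}^{\,l}\partial_{\Pi_{j-1}a_i}^{\,3-l}$. Telescoping gives $\partial_{a_i}^4=\sum_j\mathcal D_{ij}\partial_{a_{ij}}$. Define $w_t$ by
\begin{equation}\label{vel}
\int\chi\,w_t\,d\nu_t=-\frac14\int_{-t}^t(t^2-s^2)\sum_{i,j}a_{ij}\,\E\,\mathcal D_{ij}\chi\bigl(Y_t+(s-t\ve_i)a_i\bigr)\,ds,\qquad\chi\in C_c^\infty .
\end{equation}
All distributions involved are finite mixtures of nondegenerate Gaussian distributions. Integration by parts therefore shows that \eqref{vel} defines a vector field that is continuous in $(t,y)$. By construction it satisfies the differential equation in Theorem \ref{super}.

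To bound $w_t$, condition on all $\ve_i$ and $g_i$, and put $f(x)=\E_G\,\chi(Y_t+x)$. This function is entire. By the Hermite expansion, the tensors $f_p=\nabla^pf(0)$ satisfy $\sum_p\|f_p\|^2/p!=\E_G\,\chi(Y_t)^2$, with Hilbert--Schmidt norms. Each of the four terms of $\mathcal D_{ij}$ has the form $\partial_{\Pi a_i}\partial_{\Pi'a_i}\partial_{\Pi''a_i}$ with $\Pi,\Pi',\Pi''\in\{\Pi_{j-1},\Pi_j\}$. We have $\|a_i\|\le1$ and $\sum_i\Pi a_i\otimes\Pi a_i\le\Id$. Hence, for any numbers $|s_i|\le2$, Taylor's series gives
\begin{align*}
\Bigl(\sum_i\bigl|\partial_{\Pi a_i}\partial_{\Pi'a_i}\partial_{\Pi''a_i}f(s_ia_i)\bigr|^2\Bigr)^{1/2}
&\le\rho_j^2\sum_{p\ge0}\frac{2^p}{p!}\Bigl(\sum_i\|f_{p+3}[\Pi a_i]\|^2\Bigr)^{1/2}\\
&\le\rho_j^2\sum_{p\ge0}\frac{2^p\sqrt{(p+3)!}}{p!}\,\bigl(\E_G\,\chi(Y_t)^2\bigr)^{1/2},
\end{align*}
where $f_{p+3}[b]$ is the contraction with $b$ in one argument. The last series converges.

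Now take the inner product of \eqref{vel} with $u\in E_j$. Only the terms with this $j$ remain, and $\sum_i\ip{u}{a_{ij}}^2=\sum_i\ip{u}{a_i}^2\le\|u\|^2$. The Cauchy--Schwarz inequality yields
\[
\Bigl|\int\chi\ip{u}{w_t}\,d\nu_t\Bigr|\le C\rho_j^2\|u\|\,\|\chi\|_{L_2(\nu_t)} .
\]
Thus $\|\ip{u}{w_t}\|_{L_2(\nu_t)}\le C\rho_j^2\|u\|$. The assertion follows from Theorem \ref{super} and Minkowski's inequality.
\end{proof}

The next lemma is the central one. It needs no noise, because the normal variables that have not yet been exchanged provide it. The order of the exchanges is found with the barrier method of Batson, Spielman and Srivastava \cite{BSS}.

\begin{lemma}\label{rad}
For all $v_1,\dots,v_n\in T$ we have $W_2\bigl(\sum_i\ve_iv_i,\sum_ig_iv_i\bigr)\le CD_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: Blocks.} Let $A\subset\{1,\dots,n\}$ have $m\ge32$ elements, and define $J\ge0$ by $2^{J+5}\le m<2^{J+6}$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma_A=\sum_{i\in A}v_i\otimes v_i$. Split the range of $\Sigma_A$ into $E_0\oplus\dots\oplus E_J$. For $j<J$, the space $E_j$ is spanned by the eigenvectors in this range with index in $[2^j,2^{j+1})$, and $E_J$ is spanned by the remaining ones. Put $\eta_j=\delta_{\lfloor2^{j-1}\rfloor}(T)$. By \eqref{eig},
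\begin{equation}\label{block}
\dim E_j\le2^{j+6},\qquad \|\Sigma_A|_{E_j}\|\le\sigma_{2^j}\le2^{J-j+7}\eta_j^2\qquad(0\le j\le J).
\end{equation}
Let $\Pi_j$ be the projection onto $E_0\oplus\dots\oplus E_j$, and put $\zeta_i=\Sigma_A^{-1/2}\Pi_{J-1}v_i$. Then $\sum_{i\in A}\zeta_i\otimes\zeta_i$ is the identity on the range of $\Pi_{J-1}$, whose dimension is $N\le m/32$.

\emph{Step 2: Selection.} We claim that there is $B\subset A$ with $|B|=\lfloor m/32\rfloor$ and
\begin{equation}\label{sel}
\sum_{i\in B}\zeta_i\otimes\zeta_i\le\tfrac12\Id,\qquad \|\Pi_j\zeta_i\|^2\le2^{-3(J-j)/4}\quad(i\in B,\ j<J).
\end{equation}
This is trivial if $N=0$, so let $N\ge1$. Since $\sum_{i\in A}\|\Pi_j\zeta_i\|^2\le2^{j+1}$,
\[
\frac1m\sum_{i\in A}\sum_{j<J}2^{3(J-j)/4}\|\Pi_j\zeta_i\|^2\le\frac1{16}\sum_{l\ge1}2^{-l/4}<\frac12 .
\]
Hence at least $m/2$ indices satisfy the second condition in \eqref{sel}. Call them good.

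We choose good indices one at a time. Let $M$ be the sum of $\zeta_i\otimes\zeta_i$ over those already chosen. We maintain a number $b>\|M\|$ with $\tr(b\Id-M)^{-1}\le4N$, starting from $M=0$ and $b=1/4$. Put
\[
b'=b+8/m,\qquad R=(b'\Id-M)^{-1},\qquad \vartheta=\tr(b\Id-M)^{-1}-\tr R\ \ge\ (8/m)\tr R^2 .
\]
The numbers $\ip{\zeta_i}{R^2\zeta_i}/\vartheta+\ip{\zeta_i}{R\zeta_i}$, $i\in A$, have sum at most $m/8+4N\le m/4$. As long as at most $m/32$ indices have been chosen, this number is therefore less than $1$ for some new good index $i$. Then $\|M+\zeta_i\otimes\zeta_i\|<b'$, and the Sherman--Morrison formula gives
\[
\tr(b'\Id-M-\zeta_i\otimes\zeta_i)^{-1}=\tr R+\frac{\ip{\zeta_i}{R^2\zeta_i}}{1-\ip{\zeta_i}{R\zeta_i}}\le\tr R+\vartheta\le4N .
\]
We add $i$ and replace $b$ by $b'$. After $\lfloor m/32\rfloor$ steps we have $b\le1/2$, which proves the claim.

\emph{Step 3: One exchange.} Let $U=\sum_{i\in A}g_iv_i$ and $U'=\sum_{i\in A\setminus B}g_iv_i+\sum_{i\in B}\ve_iv_i$, and put $S=\sqrt2\,\Sigma_A^{-1/2}\Pi_{J-1}$. By \eqref{sel}, the Gaussian vector $S\sum_{i\in A\setminus B}g_iv_i$ has covariance at least $\Id$ on the range of $\Pi_{J-1}$. In distribution it is thus a standard normal vector plus an independent summand. Lemma \ref{flow} applies to $a_i=\sqrt2\,\zeta_i$, $i\in B$, with $\rho_j^2=2\cdot2^{-3(J-j)/4}$, and gives a coupling of $SU$ and $SU'$. We extend it to a coupling of $U$ and $U'$ by means of conditional distributions.

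Let $\Delta_j$ be the component of $U'-U$ in $E_j$. Then
\begin{equation}\label{onestep}
\E\ip{u}{\Delta_j}^2\le C\,2^{-(J-j)/2}\eta_j^2\,\|u\|^2\qquad(u\in H,\ 0\le j\le J).
\end{equation}
It suffices to check this for $u\in E_j$. If $j<J$, then $\ip{u}{\Delta_j}=2^{-1/2}\ip{\Sigma_A^{1/2}u}{SU'-SU}$ with $\Sigma_A^{1/2}u\in E_j$. So the left side is at most $C\rho_j^4\sigma_{2^j}\|u\|^2$, and \eqref{block} applies. If $j=J$, the left side is at most $4\sigma_{2^J}\|u\|^2$, because $U$ and $U'$ both have covariance $\Sigma_A$.

\emph{Step 4: Summation.} Adding an independent copy of $\sum_{i\notin A}\ve_iv_i$ to $U$ and $U'$ gives a coupling of $Y_A$ and $Y_{A\setminus B}$, where $Y_A=\sum_{i\in A}g_iv_i+\sum_{i\notin A}\ve_iv_i$. Start with $A=\{1,\dots,n\}$ and replace $A$ by $A\setminus B$ until $|A|<32$. Then exchange the remaining variables independently, at a mean square cost of at most $64\,\delta_0(T)^2$. Glue all these couplings.

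A stage with parameter $J$ removes at least $2^J$ indices, so each value of $J$ occurs in at most $32$ stages. Fix $l\ge0$ and $1\le q\le32$. Let $\Theta_j$ be the component $\Delta_j$ of the $q$-th stage with $J=j+l$, or $0$ if there is no such stage. For $j\le j'$, expand $\ip{\Theta_j}{\Theta_{j'}}$ in an orthonormal basis of the nonrandom space $E_j$ that contains $\Theta_j$. By \eqref{block} and \eqref{onestep},
\[
|\E\ip{\Theta_j}{\Theta_{j'}}|\le C\,2^{-l/2}\,2^j\eta_j\eta_{j'}
=C\,2^{-l/2}\,2^{-(j'-j)/2}\,(2^{j/2}\eta_j)(2^{j'/2}\eta_{j'}) .
\]
Hence $\E\|\sum_j\Theta_j\|^2\le C2^{-l/2}\sum_{2^j\le n}2^j\eta_j^2\le C2^{-l/2}D_n^2$. Summing the square roots over $l$ and $q$ finishes the proof.
\end{proof}

We next control the effect of estimating the covariance operator. The telescoping of determinants in the following proof is the elliptical potential argument, see e.g.\ \cite[Lemma 11]{APS}.

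\begin{lemma}\label{Q}
Let $v_1,\dots,v_n\in T$. Let $\sigma_p$ be the positive eigenvalues of $\Sigma=\sum_iv_i\otimes v_i$, and let $v_{ip}$ be the coordinates of $v_i$ in a corresponding orthonormal eigenbasis. Then
\[
\sum_i\sum_{p,q}\frac{v_{ip}^2v_{iq}^2}{\sigma_p+\sigma_q}\le96\,D_n^2 .
\]
\end{lemma}

\begin{proof}
We may assume $T=\{v_1,\dots,v_n\}$. In this proof we write $\delta_m$ for $\delta_m(T)$, which vanishes for $m\ge n$. The function $\phi_i(t)=\ip{v_i}{(\Id+t\Sigma)^{-1}v_i}$ decreases from $\|v_i\|^2$ to $0$. For $u>0$, let $t_i(u)$ solve $\phi_i(t)=u$ if $u<\|v_i\|^2$, and let $t_i(u)=0$ otherwise. Put $\Gamma(u)=u\sum_it_i(u)$. The sum in the lemma equals
\[
\sum_i\int_0^\infty\ip{v_i}{e^{-t\Sigma}v_i}^2dt\le\sum_i\int_0^\infty\phi_i(t)^2dt=2\int_0^\infty\Gamma(u)\,du .
\]

Fix $u$, and number the vectors so that $t_1\le\dots\le t_n$. Then $M_i=\Id+\sum_{l\le i}t_l\,v_l\otimes v_l$ satisfies $M_i\le\Id+t_i\Sigma$. Therefore
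\[
ut_i\le t_i\ip{v_i}{M_i^{-1}v_i}=1-\frac{\det M_{i-1}}{\det M_i}\le\log\frac{\det M_i}{\det M_{i-1}},
\]
and so $\Gamma\le\log\det M_n$. Let $N=N(u)$ be the number of $m\ge0$ with $2\delta_m^2>u$. Apply \eqref{eig} to the weights $t_i$, whose total mass is $\Gamma/u$. This gives
\[
\Gamma\le\sum_{p=1}^N\log\Bigl(1+\frac\Gamma p\cdot\frac{2\delta_{\lfloor p/2\rfloor}^2}{u}\Bigr)+\frac\Gamma2 .
\]
We use $\log(1+xy)\le\sqrt x+\log y$ for $y\ge1$, and $\sum_{p\le N}\sqrt{\Gamma/p}\le2\sqrt{\Gamma N}\le\Gamma/4+4N$. It follows that
\[
\Gamma(u)\le16N(u)+4\sum_{p\ge1}\log_+\bigl(2\delta_{\lfloor p/2\rfloor}^2/u\bigr).
\]
Since $\int_0^\infty N(u)\,du=2D_n^2$ and $\int_0^\infty\log_+(x/u)\,du=x$, we obtain $\int_0^\infty\Gamma(u)\,du\le48D_n^2$.
\end{proof}

\begin{lemma}\label{cov}
Let $v_1,\dots,v_n$ be i.i.d.\ with values in $T$, and let $M=\sum_iv_i\otimes v_i$. Then
\[
\E\,W_2^2\bigl(\cN(0,M),\cN(0,\E M)\bigr)\le CD_n^2 .
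\]
\end{lemma}

\begin{proof}
Let $M'$ be formed in the same way from an independent sample $v_{n+1},\dots,v_{2n}$. Any coupling of two centered distributions can be replaced by the Gaussian pair with the same joint covariance, at the same cost (this is the argument of \cite{Gelbrich}). The mixture of the distributions $\cN(0,M')$ has covariance $\E M$. By convexity, the expectation in the lemma is thus at most
\[
\E\,W_2^2\bigl(\cN(0,M),\cN(0,M')\bigr)\le4\,\E\,W_2^2\bigl(\cN(0,M),\cN(0,\bar M)\bigr),\qquad \bar M=\tfrac12(M+M').
\]

Work on the range of $\bar M$, in an eigenbasis with eigenvalues $\sigma_p/2$, and put $F=M-\bar M$. We recall the proof of the known comparison between the Bures distance and its $\chi^2$ version. Let $S\ge0$ be symmetric with $S\bar MS=M$, and put $X=S^2-\Id$. Then
\[
W_2^2\bigl(\cN(0,M),\cN(0,\bar M)\bigr)\le\tr\bigl((S-\Id)^2\bar M\bigr)\le\tr(X^2\bar M).
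\]
Moreover, $\tr(XF)=\tr(X^2\bar M)=\frac14\sum_{p,q}X_{pq}^2(\sigma_p+\sigma_q)$. The Cauchy--Schwarz inequality for $\tr(XF)$ therefore gives
\[
\tr(X^2\bar M)\le4\sum_{p,q}\frac{F_{pq}^2}{\sigma_p+\sigma_q}.
\]

Swap $v_i$ and $v_{n+i}$ with probability $1/2$, independently for each $i$. This changes neither $\bar M$ nor the joint distribution. It turns $F$ into $\frac12\sum_i\ve_i(v_i\otimes v_i-v_{n+i}\otimes v_{n+i})$, and the mean of $F_{pq}^2$ over the signs is at most $\frac12\sum_{i\le2n}v_{ip}^2v_{iq}^2$. Now apply Lemma \ref{Q} to the $2n$ vectors.
\end{proof}

These lemmas give the required result for sample means.

\begin{theorem}\label{clt}
Let $\psi_1,\psi_2,\dots$ be i.i.d.\ with values in $T$ and covariance operator $\Sigma$. Let $\hat\Sigma$ be the covariance operator of the empirical measure of $\psi_1,\dots,\psi_n$. Then
\[
W_2\Bigl(\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\E\psi_i),\,\cN(0,\Sigma)\Bigr)\le Cr_n(T),\qquad
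\E\,W_2^2\bigl(\cN(0,\hat\Sigma),\cN(0,\Sigma)\bigr)\le Cr_n(T)^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $T$ is closed and absolutely convex. Put $\xi_i=\psi_i-\E\psi_i\in2T$, $S_n=\sum_{i\le n}\xi_i$ and $c_n=W_2(S_n,\cN(0,n\Sigma))$. Choosing one member of each pair $(\xi_i,\xi_{n+i})$ at random shows that $S_n$ has the same distribution as
\[
\tfrac12S_{2n}+\sum_{i=1}^n\ve_iv_i,\qquad v_i=\tfrac12(\xi_i-\xi_{n+i})\in T,
\]
where $\E\,v_i\otimes v_i=\Sigma/2$. Apply Lemma \ref{rad} conditionally on $\xi_1,\dots,\xi_{2n}$, and then Lemma \ref{cov}. By convexity we obtain $W_2(S_n,\frac12S_{2n}+G)\le CD_n$, where $G\sim\cN(0,n\Sigma/2)$ is independent of $S_{2n}$. Hence
\[
c_n\le CD_n+\tfrac12c_{2n}.
\]
Since $D_{2^ln}\le2^{l/2}D_n$ and $c_{2^ln}\le2\sqrt{2^ln}\,\delta_0(T)$, iteration gives $c_n\le CD_n$. This is the first assertion.

For the second, let $\bar\xi=S_n/n$ and $\tilde\Sigma=n^{-1}\sum_i\xi_i\otimes\xi_i=\hat\Sigma+\bar\xi\otimes\bar\xi$. Then $W_2^2(\cN(0,\hat\Sigma),\cN(0,\tilde\Sigma))\le\|\bar\xi\|^2$, and $\E\|\bar\xi\|^2\le\delta_0(T)^2/n\le r_n(T)^2$. Lemma \ref{cov}, applied to the $\xi_i$, compares $\tilde\Sigma$ with $\Sigma$.
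\end{proof}

The last tool linearizes the SVM. Its first inequality is the familiar stability bound, cf.\ \cite[Chapter 5]{SC}, and the linear term is the derivative computed in \cite{Hable}.

\begin{lemma}\label{lin}
Let Assumption \ref{A1} be satisfied, and let $L'(\cdot,0)$ be integrable under the distributions $P$ and $Q$. Put $U=(Q-P)\psi_P$, $h=f_Q-f_P$ and
\[
\Omega=\int\sup_{0\le s\le1}\bigl|L''(z,f_P(x)+sh(x))-L''(z,f_P(x))\bigr|\,dQ(z).
\]
Then
\[
\|h\|\le\frac{\|U\|}{2\lambda},\qquad
\|h+K_P^{-1}U\|\le\frac{\|U\|}{4\lambda^2}\bigl(\|(Q-P)\kappa_P\|+\Omega\bigr),\qquad
\|f_Q\|\le\frac{Q|L'(\cdot,0)|}{2\lambda}.
\]
\end{lemma}

\begin{proof}
The gradient $\Psi(f)=2\lambda f+\int L'(z,f(x))\Phi(x)\,dQ(z)$ of the objective in \eqref{svm} for $Q$ satisfies $\|\Psi(f)-\Psi(f')\|\ge2\lambda\|f-f'\|$, by strong convexity. We have $\Psi(f_Q)=0$, $\Psi(f_P)=U$ and $\|\Psi(0)\|\le Q|L'(\cdot,0)|$. This gives the first and the third inequality. Since $|h(x)|\le\|h\|$, the mean value theorem for $L'$ yields
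\[
0=\Psi(f_Q)=U+K_Ph+\bigl((Q-P)\kappa_P\bigr)h+e,\qquad\|e\|\le\Omega\|h\| .
\]
The second inequality follows because $\|K_P^{-1}\|\le1/(2\lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

The proof has three steps.
\begin{enumerate}
\item We bound the linearization error uniformly in $P$.
\item We apply Theorem \ref{clt} to the linear terms and obtain part (ii).
\item We linearize at $\Pn$ instead of $P$ and obtain part (i).
\end{enumerate}

\emph{Step 1.} Let Assumption \ref{A2} be satisfied. By Lemma \ref{lin}, every SVM takes its values in $[-a,a]$. Hence $\|\psi_P\|\le b_1$, the Hilbert--Schmidt norm of $\kappa_P$ is at most $b_2$, and $\Omega\le\omega(\|U\|/(2\lambda))$.

A sum of $n$ independent centered vectors of norm at most $b$ in a Hilbert space has fourth moment at most $3n^2b^4$. We use this for $\Pn-P$ and, conditionally, for $\Ph-\Pn$. For $Q\in\{\Pn,\Ph\}$ it gives
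\[
\E\|U\|^4\le Cb_1^4/n^2,\qquad\E\|(Q-P)\kappa_P\|^4\le Cb_2^4/n^2 .
\]
By concavity, $\Omega\le(1+\sqrt n\|U\|/b_1)\,\omega(b_1/(\lambda\sqrt n))$. Lemma \ref{lin} and the Cauchy--Schwarz inequality now yield, for both choices of $Q$,
\begin{equation}\label{rem}
\sqrt n\,\Bigl(\E\bigl\|f_Q-f_P+K_P^{-1}(Q-P)\psi_P\bigr\|^2\Bigr)^{1/2}
\le\frac{Cb_1}{\lambda^2}\Bigl(\frac{b_2}{\sqrt n}+\omega\Bigl(\frac{b_1}{\lambda\sqrt n}\Bigr)\Bigr).
\end{equation}

\emph{Step 2.} By \eqref{rem}, at the cost of the second term in \eqref{main}, we may replace $\sqrt n(f_\Pn-f_P)$ and $\sqrt n(f_\Ph-f_\Pn)$ by the images under $-K_P^{-1}$ of
\[
\sqrt n(\Pn-P)\psi_P\qquad\text{and}\qquad\sqrt n(\Ph-\Pn)\psi_P .
\]
The function $\psi_P$ takes its values in $T=\{t\Phi(x):|t|\le b_1,\ x\in\cX\}$, and $r_n(T)=b_1r_n$. By the first part of Theorem \ref{clt}, the first vector is within $Cb_1r_n$ of $\cN(0,\Sigma_P)$ in $W_2$. The same result applies to sampling from $\Pn$. So, for every sample, the conditional distribution of the second vector is within $Cb_1r_n$ of $\cN(0,\hat\Sigma)$, where $\hat\Sigma$ is the covariance of $\psi_P$ under $\Pn$. The second part of Theorem \ref{clt} compares $\cN(0,\hat\Sigma)$ with $\cN(0,\Sigma_P)$. Since $\|K_P^{-1}\|\le1/(2\lambda)$, part (ii) follows.

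\emph{Step 3.} Now assume only the conditions of part (i). For $0<\eta\le1$, let $\omega_\eta(z)$ be the oscillation of $L''(z,\cdot)$ on $[f_P(x)-\eta,f_P(x)+\eta]$. By dominated convergence, $P\omega_\eta\to0$ as $\eta\to0$. By the strong law of large numbers and \cite[Lemma 8.4]{BF}, almost surely
\[
(\Pn-P)\psi_P\to0,\quad(\Pn-P)\kappa_P\to0,\quad \Pn\omega_\eta\to P\omega_\eta,\quad
W_2(\Pn\circ\psi_P^{-1},P\circ\psi_P^{-1})\to0,
\]
the third statement for all rational $\eta$. Fix a sequence of observations with these properties. Then $f_\Pn\to f_P$ by Lemma \ref{lin}, and therefore $\sup_z\|\psi_\Pn(z)-\psi_P(z)\|\to0$. For each $\eta$ we eventually have $\|K_\Pn-K_P\|\le\Pn\omega_\eta+\|(\Pn-P)\kappa_P\|$, so $K_\Pn\to K_P$.

As in \cite{BF}, couple the summands independently and optimally. This shows that the conditional distribution of $\sqrt n(\Ph-\Pn)\psi_P$ is within $W_2(\Pn\circ\psi_P^{-1},P\circ\psi_P^{-1})$ of the distribution of $\sqrt n(\Pn-P)\psi_P$. The latter tends to $\cN(0,\Sigma_P)$ by the central limit theorem in $H$. Hence $\sqrt n\,U$, with $U=(\Ph-\Pn)\psi_\Pn$, converges conditionally in distribution to $\cN(0,\Sigma_P)$.

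Apply Lemma \ref{lin} to the pair $(\Pn,\Ph)$. In conditional probability, $(\Ph-\Pn)\kappa_\Pn\to0$ and $f_\Ph\to f_P$. Thus $\Omega\le\Ph\omega_\eta$ with conditional probability tending to one, and the conditional mean of $\Ph\omega_\eta$ tends to $P\omega_\eta$. Letting $\eta\to0$ shows that $\Omega\to0$ in conditional probability. Consequently $\sqrt n(f_\Ph-f_\Pn+K_\Pn^{-1}U)\to0$ in conditional probability, and $\hat\mu_n$ converges weakly to $\gamma_P$. The same argument for the pair $(P,\Pn)$ shows that $\mu_{n,P}$ converges weakly to $\gamma_P$. Since $d_\BL$ metrizes weak convergence, part (i) follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{lower}}

Here constants may depend on $k$, $L$ and $\lambda$, and $n$ is large. We use the methods of Le Cam and Assouad, see \cite[Chapter 2]{Tsybakov}. Both rest on the inequality
\begin{equation}\label{lecam}
\E_0|\hat F-F_0|+\E_1|\hat F-F_1|\ge|F_0-F_1|\,(1-\mathrm{TV}),
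\end{equation}
which holds for all numbers $F_0,F_1$, every statistic $\hat F$, and any two distributions of the sample with total variation distance $\mathrm{TV}$. The steps are as follows.
\begin{enumerate}
\item We show $\mathcal R_n\ge c/\sqrt n$. This later absorbs the linearization error.
\item We perturb the probabilities of greedily chosen input values.
\item We choose these probabilities so that many scales contribute at once.
\end{enumerate}

\emph{Step 1.} Choose $x_0$ with $\beta=\|\Phi(x_0)\|>0$, and put $e=\Phi(x_0)/\beta$. Let $P_q$ give mass $q$ to $(x_0,y_+)$ and mass $1-q$ to $(x_0,y_-)$. Then $f_{P_q}=t(q)e$, where $t=t(q)$ solves
\[
2\lambda t+\beta\bigl(q\varphi'(\beta t)-(1-q)\varphi'(-\beta t)\bigr)=0 .
\]
By the implicit function theorem, $t$ is continuously differentiable, with $t(1/2)=0$ and $t'(1/2)\ne0$. So $c_1\le|t'|\le2c_1$ on an open interval $I$ around $1/2$, for some $c_1>0$. The points of $\Lambda=\{\sqrt n\,t(i/n)e: i\in\mathbb Z,\ i/n\in I\}$ have mutual distances of at least $c_1/\sqrt n$.

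Let $q_0=1/2$ and $q_1=1/2+1/(4n)$. Under both $P_{q_0}$ and $P_{q_1}$, we have $\sqrt nf_\Pn\in\Lambda$ with probability tending to one. Centering does nothing under $P_{q_0}$. Under $P_{q_1}$ it is a shift of length
\[
s=\sqrt n\,|t(q_1)|\in\Bigl[\frac{c_1}{4\sqrt n},\frac{c_1}{2\sqrt n}\Bigr].
\]
The function $h=\min\{\dist(\cdot,\Lambda),s\}\in\BL_1$ therefore satisfies $\mu_{n,P_{q_1}}h-\mu_{n,P_{q_0}}h\ge s/2$. Since $\mathrm{TV}\le n|q_1-q_0|=1/4$, inequality \eqref{lecam} with $\hat F=\tilde\mu_nh$ gives
\begin{equation}\label{root}
\mathcal R_n\ge c/\sqrt n .
\end{equation}
If $\dim H<\infty$, only finitely many widths are nonzero and the theorem follows. From now on let $\dim H=\infty$.

\emph{Step 2.} Choose $x_1,x_2,\dots$ by the weak greedy rule, cf.\ \cite{DPW}. That is, with $V_m$ the span of $\Phi(x_1),\dots,\Phi(x_m)$ and $V_0=\{0\}$, we require
\[
\dist(\Phi(x_m),V_{m-1})\ge\varrho_m/2,\qquad \varrho_m:=\sup_x\dist(\Phi(x),V_{m-1}).
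\]
The sequence $\varrho_m$ is positive and nonincreasing, and $\delta_{m-1}\le\varrho_m\le1$. Let $(e_m)$ be the Gram--Schmidt orthonormalization of $(\Phi(x_m))$, and put $t_{ml}=\ip{e_m}{\Phi(x_l)}$. Then $t_{ml}=0$ for $l<m$, and $t_{mm}\ge\varrho_m/2$.

Let $A\subset\{2,3,\dots\}$ be finite. Let numbers $p_m\ge1/n$, $m\in A$, have sum at most $1/2$, and put $\tau_m^2=\sum_{l\in A}p_lt_{ml}^2$. We claim that
\begin{equation}\label{assouad}
\sum_{m\in A}\frac{p_m\,t_{mm}^4}{\tau_m^2}\le Cn\mathcal R_n^2,
\end{equation}
with $C$ independent of $A$ and $(p_m)$.

For $\theta\in\{-1,1\}^A$ define $P_\theta$ as follows. For $m\in A$, the input $X$ equals $x_m$ with probability
\[
q_m(\theta)=p_m+\tfrac18\theta_m\sqrt{p_m/n}\ \in\ [\tfrac78p_m,\tfrac98p_m].
\]
It equals $x_1$ with the remaining probability, which is at least $7/16$. The output is independent of $X$ and uniform on $\{y_+,y_-\}$. If $\theta$ and $\theta'$ differ only in the coordinate $m$, then
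\[
\chi^2(P_\theta,P_{\theta'})\le\frac{p_m}{16n}\Bigl(\frac8{7p_m}+\frac{16}7\Bigr)\le\frac1{7n}.
\]
By Pinsker's inequality, the corresponding samples of size $n$ have $\mathrm{TV}\le1/2$.

We first bound the error of estimating the distribution $\nu_\theta$ of $S=n^{-1/2}\sum_i\ve_i\Phi(X_i)$, where $\ve_i=\pm1$ if $Y_i=y_\pm$. For $m\in A$ let $h_m(u)=\tau_m\cos(\ip{e_m}{u}/\tau_m)$. Since $t_{m1}=0$,
\[
\nu_\theta h_m=\tau_m\bigl(1-z_m(\theta)\bigr)^n,\qquad
z_m(\theta)=\sum_{l\in A}q_l(\theta)\Bigl(1-\cos\frac{t_{ml}}{\tau_m\sqrt n}\Bigr)\le\frac9{16n}.
\]
We have $t_{mm}^2\le n\tau_m^2$, $1-\cos x\ge x^2/3$ for $|x|\le1$, and $(1-z)^{n-1}\ge7/16$ for $0\le z\le9/(16n)$. Changing $\theta_m$ alone therefore changes $\nu_\theta h_m$ by at least
\[
\tau_m\cdot\frac{7n}{16}\cdot\frac14\sqrt{\frac{p_m}n}\cdot\frac{t_{mm}^2}{3n\tau_m^2}\ \ge\ \Delta_m:=\frac{\sqrt{p_m}\,t_{mm}^2}{30\,\tau_m\sqrt n}.
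\]
Put $\alpha_m=\Delta_m/(\sum_l\Delta_l^2)^{1/2}$. The $e_m$ are orthonormal and $\sum_m\tau_m^2\le1$, so $\sum_m\pm\alpha_mh_m\in\BL_1$ for every choice of signs. Hence every estimator $\tilde\nu$ satisfies $d_\BL(\tilde\nu,\nu_\theta)\ge\sum_m\alpha_m|\tilde\nu h_m-\nu_\theta h_m|$. Averaging over $\theta$ and using \eqref{lecam} in each coordinate, we get
\begin{equation}\label{avg}
2^{-|A|}\sum_\theta\E_\theta\,d_\BL(\tilde\nu,\nu_\theta)\ge\frac14\Bigl(\sum_{m\in A}\Delta_m^2\Bigr)^{1/2}.
\end{equation}

We now transfer this bound to the SVM. By symmetry $f_{P_\theta}=0$, and $\sqrt n(\Pn-P_\theta)\psi_{P_\theta}=\varphi'(0)S$. Let $\bar K$ be the average of $K_{P_\theta}$ over $\theta$. Then $\|\bar K\|\le2\lambda+b_2$ and
\[
K_{P_\theta}-\bar K=\frac{\varphi''(0)}{8\sqrt n}\sum_{m\in A}\theta_m\sqrt{p_m}\,\bigl(\Phi(x_m)\otimes\Phi(x_m)-\Phi(x_1)\otimes\Phi(x_1)\bigr).
\]
The squared Hilbert--Schmidt norm of this operator has average at most $C/n$ over $\theta$. Let $R=-\bar K/\varphi'(0)$. By \eqref{rem} and $\E_\theta\|S\|\le1$,
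\[
\E_\theta\|R\sqrt nf_\Pn-S\|\le C/\sqrt n+\|K_{P_\theta}-\bar K\|/(2\lambda),
\]
and the average of the right side is at most $C/\sqrt n$. Given an estimator $\tilde\mu_n$, apply \eqref{avg} to its image $\tilde\nu$ under $R$. Taking images under $R$ multiplies $d_\BL$ by at most $\max\{1,\|R\|\}$. We conclude that $(\sum_m\Delta_m^2)^{1/2}\le C(\mathcal R_n+n^{-1/2})$. Together with \eqref{root}, this proves \eqref{assouad}.

\emph{Step 3.} Put $u_j=2^j\varrho_{2^j}^2$ and $J=\lfloor\log_2n\rfloor-2$. Call a pair of integers $1\le i\le i'$ admissible if $2i'-i\le J$. For such a pair, let $A$ be the union of the blocks $A_j=\{2^j,\dots,2^{j+1}-1\}$ with $i\le j\le i'$, and let $p_m=\pi_j:=2^{i-2j-2}$ for $m\in A_j$. These weights satisfy the conditions of Step 2.

Only indices $l\ge2^j$ contribute to $\tau_m$ for $m\in A_j$. Their total weight is at most $2^{j+1}\pi_j$, and $\sum_{m\in A_j}t_{ml}^2\le\varrho_{2^j}^2$. Hence $\sum_{m\in A_j}\tau_m^2\le2\pi_ju_j$. On the other hand, $\sum_{m\in A_j}t_{mm}^2\ge u_{j+1}/8$. By the Cauchy--Schwarz inequality, $A_j$ contributes at least $u_{j+1}^2/(128u_j)$ to the left side of \eqref{assouad}. Thus
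\begin{equation}\label{range}
\sum_{j=i}^{i'}\frac{u_{j+1}^2}{u_j}\le Cn\mathcal R_n^2\qquad\text{for every admissible pair }(i,i').
\end{equation}
We combine this with \eqref{root} and with the elementary inequalities
\[
u_0\le1,\qquad u_{j+1}\le2u_j,\qquad \sum_{m<N}\delta_m^2\le\sum_{2^j\le N}u_j,\qquad
\sum_{j=2}^{l+1}u_j\le u_1+\sum_{j=1}^{l}\frac{u_{j+1}^2}{u_j},
\]
valid for all integers $N,l\ge1$. The last one follows from $x^2/y\ge2x-y$.

First, $\{1,\dots,J\}$ is covered by $O(\log J)$ admissible intervals: take $i'=\lfloor(J+i)/2\rfloor$ and start the next interval at $i'+1$. Hence $nr_n^2\le\sum_{j\le J+2}u_j\le Cn\mathcal R_n^2\log\log n$.

Second, the single pair $i=1$, $i'=\lfloor(J+1)/2\rfloor$ gives $\sum_{m<\sqrt n}\delta_m^2\le\sum_{j\le i'+3}u_j\le Cn\mathcal R_n^2$.

Third, let $u_j$ be the largest of $u_0,\dots,u_{J+1}$. If $j\le1$, then $u_j\le2$. Otherwise \eqref{range} with $i=i'=j-1$ gives $u_j\le u_j^2/u_{j-1}\le Cn\mathcal R_n^2$. In both cases $n\delta_n^2\le4u_{J+1}\le Cn\mathcal R_n^2$. \hfill$\blacksquare$

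\subsection{Proof of Corollary \ref{cor}}

A bounded set is totally bounded if and only if its widths tend to zero. So (i) and (ii) follow from $\mathcal R_n\le\mathcal B_n\le Cr_n$ and Theorem \ref{lower}. In (iii), $r_n\asymp\delta_n$ if $\alpha<1/2$. In all other cases $\sum_{m<n}\delta_m^2\asymp\sum_{m<\sqrt n}\delta_m^2$. Either way, the lower bound is of order $r_n$.

For (iv), let $\tilde H$ and $\tilde\Phi$ be the RKHS and the feature map of the kernel on $\R^d$, and fix a cube containing $\cX$. By \cite[Cor.~4.36]{SC}, the functions in the unit ball of $\tilde H$ have continuous derivatives up to order $s$, which are uniformly bounded on this cube. Divide the cube into $q^d$ equal cubes. Let $V\subset\tilde H$ be spanned by the representers of the derivatives of order less than $s$ at their centers. Then $\dim V\le Cq^d$, and Taylor's formula gives
\[
\dist(\tilde\Phi(x),V)=\sup\{|f(x)|:f\perp V,\ \|f\|\le1\}\le Cq^{-s},\qquad x\in\cX .
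\]
Restriction to $\cX$ is a contraction from $\tilde H$ to $H$ that maps $\tilde\Phi(x)$ to $\Phi(x)$. Hence $\delta_m=O(m^{-s/d})$, which is square summable because $s>d/2$.

For (v), it suffices by (iii) to recall that $\delta_m\asymp m^{-(s/d-1/2)}$. For the upper estimate, take the span of the feature vectors of a grid with mesh $1/q$. A function in the unit ball of $H$ that vanishes on this grid is bounded by $Cq^{-(s-d/2)}$, see \cite{WS}. The lower estimate follows from \eqref{eig} for the image of Lebesgue measure under $\Phi$. The eigenvalues are then the squared approximation numbers of the embedding of $H$ into $L_2$, so that $\sigma_p\asymp p^{-2s/d}$, see \cite[Section 3.3.4]{ET}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

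\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012.

\bibitem{BF} P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.

\bibitem{Bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178:827--860, 2020.

\bibitem{CH} A. Christmann and R. Hable. On the consistency of the bootstrap approach for support vector machines and related kernel based methods. arXiv:1301.6944, 2013.

\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.

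\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{Efron} B. Efron. Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.}, 7:1--26, 1979.

\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48:2494--2524, 2020.

\bibitem{Fang} X. Fang, Z.-Y. Su, J. Wang, and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

\bibitem{Gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147:185--203, 1990.

\bibitem{Hable} R. Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. \emph{J. Multivariate Anal.}, 106:92--117, 2012.

\bibitem{Ruan} Y. Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258, 2026.

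\bibitem{SV} R. Singh and S. Vijaykumar. Kernel ridge regression inference with applications to preference data. arXiv:2302.06578, version of July 2026.

\bibitem{SC} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{Takhanov} R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WS} Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA J. Numer. Anal.}, 13:13--27, 1993.

\bibitem{Zhai} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845, 2018.

\end{thebibliography}

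\end{document}
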